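\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stability of the Proximal Point Method for Vector Optimization on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the limit of the proximal point method for convex vector optimization depends continuously on the starting point. Let the Hadamard manifold and the space of objectives have dimension at least two, and let the ordering cone be semialgebraic. We prove that continuity holds for all convex objectives if and only if the cone is polyhedral and no geodesic segment carries a nonzero orthogonal parallel Jacobi field. Thus the multiobjective method is stable in negative curvature and can be unstable in Euclidean space. For three or more objectives, the same condition characterizes the pairs of a manifold and a cone for which every convex problem has a closed efficient set.

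\medskip\noindent
{\bf Keywords:} Proximal method; Vector optimization; Stability; Efficient set; Jacobi fields; Hadamard manifolds.

\noindent
{\bf AMS:} 90C29, 90C31, 65K05, 53C21.
\end{abstract}

\section{Introduction}

The proximal point method for a convex function on a Hadamard manifold \cite{FO2002} is a composition of nonexpansive maps \cite{Bacak2014}. Hence an error in the starting point is never amplified. Vector versions of the method were introduced in linear spaces by Bonnel et al.\ \cite{BIS2005} and Bento et al.\ \cite{BCS2014}. Bento, Ferreira and Pereira \cite{BFP2015} treated general ordering cones on Hadamard manifolds and proved convergence to a weakly efficient point. In these methods each step is confined to the points that are at least as good as the current iterate. This constraint moves with the iterate, and its Slater condition fails at every weakly efficient point. Since different limits represent different compromises between the objectives, it is natural to ask: \emph{does the point selected by the method depend continuously on the starting point?}

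We have not found this question in the literature, even for Euclidean space. The answer involves both the curvature of the manifold and the shape of the cone. Suppose that the cone is polyhedral and that every geodesic segment has rank one, as happens in negative curvature. We show that the whole sequence is then stable under the convergence hypotheses of \cite{BFP2015} alone. No differentiability, strict convexity or constraint qualification is needed. Conversely, a single segment of higher rank produces a smooth problem with a discontinuous limit, whatever the cone. So does any nonpolyhedral semialgebraic cone, whatever the manifold of dimension at least two.

The same condition governs the topology of the efficient set. An example of Arrow, Barankin and Blackwell \cite{ABB1953} shows that the efficient set of a convex problem with three objectives need not be closed. Peleg \cite{Peleg1972} proved that the efficient set of a closed convex set is a retract of a convex set provided that it is closed; see also Luc \cite{Luc1985}. We prove that under our condition the efficient set is always closed and, when nonempty, is a retract of the manifold. For three or more objectives the condition is also necessary.

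Two of our tools have close antecedents. Lemma~\ref{lem:flat} is related to the key lemma of Lytchak and Petrunin \cite{LP2022} on geodesics contained in convex sets. It is also related to the observation of Criscitiello and Boumal \cite[Proposition 55]{CB2023} that, on hyperbolic space, the Hessian of a $C^3$ convex function can vanish only at critical points. Lemma~\ref{lem:chain} is a length estimate of the type introduced by Manselli and Pucci \cite{MP1991} and developed in \cite{DDDL2015,DDD2019}, and its third step is their mean width argument. Both lemmas are auxiliary, and we prove them in the form that we need. Our contribution is the classification in Theorem~\ref{th:main} and its two halves, Theorems~\ref{th:pos} and~\ref{th:neg}.

Section~\ref{ssec1} fixes the notation, and Section~\ref{sec2} recalls the method and defines stability. Section~\ref{sec3} contains the results and their proofs. Section~\ref{sec4} describes what is left open.

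\subsection{Notation and Terminology}\label{ssec1}

Throughout, $M$ is an $n$-dimensional Hadamard manifold with distance $d$, open balls $B(p,r)$ and curvature tensor $R$. We use the following standard facts; see \cite{Sakai1996,Udriste1994}. The Jacobi equation along a geodesic $\gamma$ is $J''+R(J,\gamma')\gamma'=0$. The symmetric operator $R(\cdot,\gamma')\gamma'$ is negative semidefinite, and $\|J\|$ is convex for every Jacobi field $J$. The distance to a closed convex set is a convex function, and $\Hess d^2(\cdot,p)(X,X)\ge 2\|X\|^2$. A convex function $g:M\to\mathbb R$ is locally Lipschitz, and its subdifferential
$$
\partial g(p)=\{v\in T_pM:\ g(q)\ge g(p)+\langle v,\exp_p^{-1}q\rangle\ \text{ for all } q\in M\}
$$
is nonempty and compact. If a smooth function $\ell\le g$ satisfies $\ell(p)=g(p)$, then $\grad \ell(p)\in\partial g(p)$. In coordinates, $x\cdot y$ and $|x|$ denote the Euclidean product and norm.

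The relevant geometric condition is the following.
\begin{description}
\item[(R)] No geodesic segment $\gamma$ of positive length carries a nonzero parallel field $E$ with $E\perp\gamma'$ and $R(E,\gamma')\gamma'=0$.
\end{description}

\begin{remark}
Condition {\bf (R)} holds if all sectional curvatures are negative. It fails for $\mathbb R^n$ with $n\geq2$, for Riemannian products, and for the positive definite matrices of order at least two with the affine invariant metric. It can fail in the absence of flat pieces. For example, the surface $dx^2+(1+x^4)^2ds^2$ has negative curvature except along the geodesic $x=0$.
\end{remark}

\section{The Proximal Point Method for Vector Optimization}\label{sec2}

Let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior, and let $C^*$ be its dual cone. Write $y\preceq_C y'$ if $y'-y\in C$, and $y\prec_C y'$ if $y'-y\in\intr C$. Fix a compact set $Z\subset\mathbb R^m\setminus\{0\}$ such that $C=\{y:\langle y,z\rangle\ge0 \text{ for all } z\in Z\}$. When $C$ is polyhedral we take $Z$ finite. For $e\in\intr C$, the scalarizing function of \cite{BFP2015} is
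$$
f_e(y)=\inf\{t\in\mathbb R: te\in y+C\}=\max_{z\in Z}\frac{\langle y,z\rangle}{\langle e,z\rangle}.
$$
It does not depend on the choice of $Z$. It is sublinear, nondecreasing for $\preceq_C$, positive on $C\setminus\{0\}$, and satisfies $f_e(y+te)=f_e(y)+t$.

A function $F:M\to\mathbb R^m$ is \emph{$C$-convex} if $F_z:=\langle F,z\rangle$ is convex for every $z\in C^*$. In that case $F$ is continuous, and the sets
$$
\Omega(p):=\{q\in M: F(q)\preceq_C F(p)\}
$$
are closed and convex. A point $p$ is \emph{efficient} if $F$ is constant on $\Omega(p)$, and \emph{weakly efficient} if no $q$ satisfies $F(q)\prec_C F(p)$. We denote the set of efficient points by $\mathcal E$.

Fix a bounded sequence of numbers $\lambda_k>0$ and unit vectors $e^k\in\intr C$, and put $\Phi_k:=f_{e^k}\circ F$. The method of \cite{BFP2015} is
\begin{equation}\label{eq:method}
p^{k+1}=T_k(p^k),\qquad T_k(p):=\argmin_{q\in\Omega(p)}\Big\{\Phi_k(q)+\frac{\lambda_k}{2}d^2(q,p)\Big\}.
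\end{equation}
The minimizer exists and is unique by strong convexity. Every efficient point is fixed by every $T_k$. As in \cite{BFP2015}, convergence rests on the assumption
\begin{description}
\item[(A)] $\bar\Omega:=\bigcap_{k\ge0}\Omega(p^k)\ne\varnothing$.
\end{description}
The next proposition is essentially the main theorem of \cite{BFP2015}. We include the proof because we need \eqref{eq:gap} and do not assume that $F$ is differentiable.

\begin{proposition}\label{pr:conv}
Let $F$ be $C$-convex. Then {\bf (A)} holds if and only if $\{p^k\}$ is bounded. In this case $\{p^k\}$ converges to a weakly efficient point $\bar p\in\bar\Omega$, and
\begin{equation}\label{eq:gap}
\lim_{k\to\infty}\big(\Phi_k(\bar p)-\Phi_k(q)\big)=0,\qquad q\in\Omega(\bar p).
\end{equation}
\end{proposition}

\begin{proof}
Strong convexity in \eqref{eq:method} gives
\begin{equation}\label{eq:vi}
\Phi_k(p^{k+1})-\Phi_k(q)\le\frac{\lambda_k}{2}\big(d^2(q,p^k)-d^2(q,p^{k+1})\big),\qquad q\in\Omega(p^k).
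\end{equation}
The closed sets $\Omega(p^k)$ decrease, so every cluster point of $\{p^k\}$ lies in $\bar\Omega$. For $q\in\bar\Omega$, the left side of \eqref{eq:vi} is nonnegative, so $d(q,p^k)$ is nonincreasing. These two facts give the equivalence and the convergence.

If $q\in\Omega(\bar p)$, then $0\le\Phi_k(\bar p)-\Phi_k(q)\le\Phi_k(p^{k+1})-\Phi_k(q)$, and \eqref{eq:gap} follows from \eqref{eq:vi}. If $F(q)\prec_C F(\bar p)$, then $\Phi_k(\bar p)-\Phi_k(q)\ge\min_{z\in Z}(F_z(\bar p)-F_z(q))/\|z\|>0$ for all $k$, which contradicts \eqref{eq:gap}.
\end{proof}

Let $D$ be the set of starting points for which {\bf (A)} holds, and define the \emph{limit map} $P:D\to M$ by $P(p^0)=\lim_k p^k$. If all the sets $\Omega(p)$ are compact, then $D=M$.

\begin{definition}
The method is \emph{stable} at $p^0\in D$ if $\sup_k d(x^k,p^k)\to0$ as $x^0\to p^0$, where $x^{k+1}=T_k(x^k)$.
\end{definition}

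By Proposition~\ref{pr:conv}, stability at $p^0$ implies that $p^0$ is interior to $D$ and that $P$ is continuous at $p^0$.

\section{Stability Analysis}\label{sec3}

We first prove the lemmas needed for stability, then construct the unstable problems, and finally combine the two parts.

\subsection{Convex Functions that are Constant on a Segment}

\begin{lemma}\label{lem:flat}
Assume {\bf (R)}. If a convex function $g:M\to\mathbb R$ is constant on a geodesic segment of positive length, then this constant is the minimum of $g$ on $M$.
\end{lemma}

\begin{proof}
Let $\gamma:[0,1]\to M$ be a nonconstant geodesic contained in the relative interior of the segment. Orient it so that the least norm of a subgradient at $\gamma(0)$ does not exceed the least norm of a subgradient at $\gamma(1)$. Let $v\in\partial g(\gamma(0))$ have least norm, and suppose that $v\neq0$. Since $g$ is constant on both sides of $\gamma(0)$, we have $v\perp\gamma'(0)$. Hence the smooth minorant
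$$
\ell(q)=g(\gamma(0))+\langle v,\exp^{-1}_{\gamma(0)}q\rangle
$$
of $g$ agrees with $g$ at $\gamma(1)$. Therefore $w:=\grad\ell(\gamma(1))$ belongs to $\partial g(\gamma(1))$, and $\|w\|\ge\|v\|$.

Let $J$ be the Jacobi field along $\gamma$ with $J(0)=0$ and $J(1)=w$. The differential of $\exp^{-1}_{\gamma(0)}$ sends $w$ to $J'(0)$, and convexity of $\|J\|$ gives $\|J'(0)\|\le\|J(1)\|$. Thus
$$
\|w\|^2=\langle v,J'(0)\rangle\le\|v\|\,\|J'(0)\|\le\|v\|\,\|w\|\le\|w\|^2 .
$$
Equality holds throughout. So $J'(0)$ is a positive multiple of $v$ and, by convexity, $\|J(t)\|=t\|J'(0)\|$. For $E=J/\|J\|$ on $(0,1]$ we obtain
$$
0=\|J\|''=\|J\|\big(\|E'\|^2-\langle R(E,\gamma')\gamma',E\rangle\big).
$$
Both terms are nonnegative. Hence $E$ is parallel and, by semidefiniteness, $R(E,\gamma')\gamma'=0$. Since $E(t)\to v/\|v\|$ as $t\to0$, we also have $E\perp\gamma'$. This contradicts {\bf (R)}, so $v=0$.
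\end{proof}

The following consequence replaces the Slater condition.

\begin{lemma}\label{lem:robust}
Assume {\bf (R)}, and let $C$ be polyhedral and $F$ be $C$-convex. Let $q\in\Omega(p)\setminus\{p\}$, and let $q_t$, $0\le t\le1$, be the geodesic from $p$ to $q$. Then $Z$ is a disjoint union $Z_0\cup Z_1$ such that:
\begin{itemize}
\item[i)] for $z\in Z_0$, every $q_t$ minimizes $F_z$ on $M$;
\item[ii)] for $z\in Z_1$ and $0<t<1$, we have $F_z(q_t)<F_z(p)$.
\end{itemize}
In particular, for each $t\in(0,1)$ we have $q_t\in\Omega(x)$ for all $x$ in a neighborhood of $p$.
\end{lemma}

\begin{proof}
The function $t\mapsto F_z(q_t)$ is convex and is at most $F_z(p)$ at both endpoints. So it either satisfies ii) or is constant. In the second case Lemma~\ref{lem:flat} gives i). The last assertion follows because $Z$ is finite and $F$ is continuous.
\end{proof}

\subsection{A Length Estimate}

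Near its limit, the method will turn out to perform inexact projections onto convex sets. We need to know that such steps cannot add up to a large displacement.

Let $c\in(0,1]$ and $\varepsilon\ge0$. A \emph{$(c,\varepsilon)$-chain} in $\mathbb R^n$ consists of points $x_0,\dots,x_N$, numbers $\ell_i\ge|x_i-x_{i+1}|$ and vectors $\nu_i$ with $|\nu_i|\le1$, $0\le i<N$, such that
\begin{equation}\label{eq:chain}
\nu_i\cdot(x_i-x_j)\ge c\,\ell_i-\varepsilon L_{ij},\qquad 0\le i<j\le N,
\end{equation}
where $L_{ij}:=\ell_i+\dots+\ell_{j-1}$ and $L_{ii}:=0$. Consecutive points of a chain again form a chain.

\begin{lemma}\label{lem:chain}
For each $n$ and $c$ there are $\varepsilon>0$ and $\Lambda\ge1$ such that every $(c,\varepsilon)$-chain in $\mathbb R^n$ satisfies $L_{0N}\le\Lambda|x_0-x_N|$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $c$ simultaneously. For $n=0$ take $\varepsilon=c/2$; then \eqref{eq:chain} with $j=i+1$ gives $\ell_i=0$. Let $n\geq1$, and let $\varepsilon_1,\Lambda_1$ be the constants for $n-1$ and $c$.

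Steps 1--4 concern $(c,0)$-chains in $\mathbb R^n$. After deleting the indices with $\ell_i=0$, we may assume in these steps that all $\ell_i$ are positive. The points are then distinct. All constants depend only on $n$ and $c$.

\medskip\noindent
{\it Step 1. Put $\delta=\min\{\varepsilon_1,c/2\}/(1+\Lambda_1)$. If $a\pm b\in\conv\{x_j,\dots,x_N\}$, $b\ne0$ and $|x_0-a|\le\delta|b|$, then $L_{0j}\le\Lambda_1|x_0-a|$.}

We prove $L_{0k}\le\Lambda_1|x_0-a|$ by induction on $k\le j$, the case $k=0$ being trivial. Suppose it holds for $k-1$. For $i<k$ we have $|x_i-a|\le(1+\Lambda_1)\delta|b|$, and \eqref{eq:chain} gives
$$
c\,\ell_i+|\nu_i\cdot b|\le\nu_i\cdot(x_i-a)\le|x_i-a|.
$$
Hence $|\nu_i\cdot b|\le\varepsilon_1|b|$ and $|x_k-a|\le(2/c)|x_{k-1}-a|\le|b|$. So the orthogonal projection $a'$ of $x_k$ on the line $a+\mathbb Rb$ lies between $a-b$ and $a+b$.

It follows that $x_0,\dots,x_k,a'$ is a $(c,0)$-chain. For its last step we take the number $|x_k-a'|$ and the unit vector along $x_k-a'$ (or zero), which is orthogonal to $b$. Now apply the orthogonal projection $\pi$ onto $b^\perp$ to the points and vectors of this chain, keeping the numbers. The left side of \eqref{eq:chain} changes by at most $\varepsilon_1$ times the distance between the two points involved. So we obtain a $(c,\varepsilon_1)$-chain in dimension $n-1$, and
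$$
L_{0k}\le\Lambda_1|\pi(x_0-a')|=\Lambda_1|\pi(x_0-a)|\le\Lambda_1|x_0-a|.
$$

\medskip\noindent
{\it Step 2. There is $\theta\in(0,1]$ such that, for each $i<N$, some unit vector $u_i$ satisfies $u_i\cdot(x_i-x_j)\ge\theta|x_i-x_j|$ for all $j>i$.}

We may take $i=0$ and $x_0=0$. Put $\omega_j=x_j/|x_j|$ for $j\geq1$. We claim that every convex combination of at most $k$ of the $\omega_j$ has norm at least some $\theta_k\in(0,1]$. Take $\theta_1=1$.

Let $y=\sum_{j\in I}\alpha_j\omega_j$ be a convex combination with $k\geq2$ terms, and put $\tau=\theta_{k-1}/4$. If some $\alpha_j\le\tau$, then $|y|\ge(1-\tau)\theta_{k-1}-\tau\ge\theta_{k-1}/2$. Otherwise, choose $h\in I$ for which $r=|x_h|$ is least, and put
$$
s=\sum_{j\in I}\frac{\alpha_j}{|x_j|}\in\Big[\frac{\tau}{r},\frac1r\Big],\qquad a=\frac ys,\qquad b=\tau(x_h-a).
$$
The point $a$ is a convex combination of the $x_j$, $j\in I$, in which $x_h$ has weight at least $\tau$. Hence $a\pm b\in\conv\{x_j:j\in I\}$. Also $|a|\le r|y|/\tau$.

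Put $\theta_k=\tau\min\{1/2,\ \delta\tau/2,\ 1/\Lambda_1\}$, and suppose that $|y|<\theta_k$. Then $|a|<r/2$, so $|b|\ge\tau r/2$, and $|a|\le\delta\tau r/2\le\delta|b|$. Step 1 with $j=\min I$ gives $r\le|x_j|\le L_{0j}\le\Lambda_1|a|<r$, a contradiction. This proves the claim.

By Carath\'eodory's theorem, the point $y$ of least norm in $\conv\{\omega_j\}$ satisfies $|y|\ge\theta:=\theta_{n+1}$. Take $u_0=-y/|y|$.

\medskip\noindent
{\it Step 3. With $\Delta:=\max_j|x_j-x_N|$, we have $c\,\theta^nL_{0N}\le3^{n+1}\Delta$.}

Put $h_i(\xi)=\max_{j\ge i}\xi\cdot(x_j-x_N)$, so that $h_i\ge h_{i+1}$ and $h_N=0$. If $|\xi-\nu_i-u_i|\le\theta$, then $\xi\cdot(x_i-x_j)\ge c\,\ell_i$ for all $j>i$. Thus $h_i-h_{i+1}\ge c\,\ell_i$ on a ball of radius $\theta$ inside $\{|\xi|\le3\}$. Integrate over $\{|\xi|\le3\}$, sum over $i$, and use $h_0\le3\Delta$.

\medskip\noindent
{\it Step 4. There is $\sigma=\sigma(n,c)\in(0,1]$ such that every $(c,0)$-chain admits a vector $u$ with}
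\begin{equation}\label{eq:strong}
|u|\le1,\qquad u\cdot(x_0-x_j)\ge\sigma L_{0j},\qquad 0\le j\le N.
\end{equation}

We may assume $N\ge1$ and $x_N=0$. By \eqref{eq:chain}, $|x_{i+1}|\le(2/c)|x_i|$. Put $i_0=0$, and let $i_{s+1}$ be the first index after $i_s$ with $|x_{i_{s+1}}|\ge2|x_{i_s}|$, as long as one exists. Then $|x_{i_{s+1}}|\le(4/c)|x_{i_s}|$.

If $i<j$ are two of the selected indices, Step 2 gives $u_i\cdot x_i\ge\theta|x_i|$ and $u_i\cdot x_j\le u_i\cdot x_i$. Hence
$$
u_i\cdot\Big(\frac{x_i}{|x_i|}-\frac{x_j}{|x_j|}\Big)\ge\frac{u_i\cdot x_i}{2|x_i|}\ge\frac\theta2 .
$$
So the number of selected indices is at most the largest cardinality $N_\theta$ of a $\theta/2$-separated subset of the unit sphere. Therefore $\Delta\le(4/c)^{N_\theta}|x_0-x_N|$. By Step 3, $L_{0N}\le\Lambda_0|x_0-x_N|$ for a constant $\Lambda_0\ge1$. Applying this to the chains $x_0,\dots,x_j$ and using Step 2, we obtain \eqref{eq:strong} with $u=u_0$ and $\sigma=\theta/\Lambda_0$.

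\medskip\noindent
{\it Step 5. Conclusion.} Put $\sigma=\sigma(n,c/4)$ and $\varepsilon=c\sigma/4$. We show by backward induction that a $(c,\varepsilon)$-chain becomes a $(c/4,0)$-chain after changing the vectors $\nu_i$.

Suppose this has been done for $x_{i+1},\dots,x_N$, and let $u$ be given by \eqref{eq:strong} for that chain. Then $u\cdot(x_i-x_j)\ge\sigma L_{ij}-2\ell_i$ for $j>i$. The vector $\nu_i'=\frac12(\nu_i+\frac c4u)$ has norm at most $1$, and
$$
\nu_i'\cdot(x_i-x_j)\ge\frac12\Big(c\,\ell_i-\varepsilon L_{ij}+\frac{c\sigma}4L_{ij}-\frac c2\ell_i\Big)=\frac c4\,\ell_i .
$$
This completes the backward induction. Now \eqref{eq:strong} proves the lemma with $\Lambda=1/\sigma$.
\end{proof}

\begin{lemma}\label{lem:length}
Let $\bar p\in M$ and $\kappa\ge1$. There are $r_0>0$ and $\Lambda\ge1$ with the following property. Let $x_0,\dots,x_N\in B(\bar p,r_0)$. Suppose that for each $i<N$ there is a closed convex set $K_i\supset\{x_{i+1},\dots,x_N\}$ with $d(x_i,x_{i+1})\le\kappa\,d(x_i,K_i)$. Then $\sum_{i<N}d(x_i,x_{i+1})\le\Lambda\,d(x_0,x_N)$.
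\end{lemma}

\begin{proof}
Take $\varepsilon$ from Lemma~\ref{lem:chain} with $c=1/(4\kappa)$, and use normal coordinates at $\bar p$. Choose $r_0$ so small that, on $B(\bar p,r_0)$, Riemannian and Euclidean norms and distances agree up to a factor $2$, and $|\exp_x^{-1}y-(y-x)|\le\varepsilon|y-x|$.

Let $v_i$ be a subgradient of the $1$-Lipschitz convex function $d(\cdot,K_i)$ at $x_i$. Define $\nu_i$ by $2\nu_i\cdot X=\langle v_i,X\rangle$ for all $X$, so that $|\nu_i|\le1$. For $j>i$, the subgradient inequality reads $0\ge d(x_i,K_i)+2\nu_i\cdot\exp^{-1}_{x_i}x_j$. Hence
$$
\nu_i\cdot(x_i-x_j)\ge c\,|x_i-x_{i+1}|-\varepsilon|x_i-x_j|.
$$
So the points form a $(c,\varepsilon)$-chain with $\ell_i=|x_i-x_{i+1}|$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\subsection{Stable Problems}

\begin{theorem}\label{th:pos}
Assume {\bf (R)}, and let $C$ be polyhedral and $F$ be $C$-convex. Then:
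\begin{itemize}
\item[i)] $\mathcal E$ is closed and every $T_k$ is continuous;
\item[ii)] the method is stable at every point of $D$; in particular, $D$ is open and $P$ is continuous;
\item[iii)] if $\mathcal E\ne\varnothing$, then $D=M$ and $\mathcal E$ is a retract of $M$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Item i).} Let $p\notin\mathcal E$, and take $q\in\Omega(p)$ with $F(q)\ne F(p)$. The midpoint $q_{1/2}$ satisfies $F(q_{1/2})\ne F(p)$, by $C$-convexity and pointedness. By Lemma~\ref{lem:robust}, every $x$ near $p$ satisfies $q_{1/2}\in\Omega(x)$ and $F(x)\ne F(q_{1/2})$. So the complement of $\mathcal E$ is open.

Next let $p_j\to p$, and put $q=T_k(p)$ and $\varphi=\Phi_k+\frac{\lambda_k}2d^2(\cdot,p)$. Comparing $T_k(p_j)$ with $p_j$ in \eqref{eq:method}, and using a subgradient of $\Phi_k$ at $p$, we see that $\{T_k(p_j)\}$ is bounded. Let $y$ be one of its cluster points. Then $y\in\Omega(p)$, and the same comparison gives $\varphi(y)\le\varphi(p)$.

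If $q\neq p$, then for each $t\in(0,1)$ Lemma~\ref{lem:robust} gives $q_t\in\Omega(p_j)$ for large $j$. Hence $\varphi(y)\le\varphi(q_t)$, and we may let $t\to1$. So $\varphi(y)\le\varphi(q)$ whether or not $q=p$. Uniqueness of the minimizer gives $y=q$.

\medskip
{\it Item ii).} Let $p^0\in D$ and $\bar p=P(p^0)$. It suffices to prove the following assertion.

\begin{quote}
$(*)$ For every small $\varepsilon>0$ there are $\varepsilon'\in(0,\varepsilon]$ and $k_0$ with this property: if a sequence $\{x^k\}$ generated by \eqref{eq:method} has $x^k\in B(\bar p,\varepsilon')$ for some $k\ge k_0$, then $x^j\in B(\bar p,\varepsilon)$ for all $j\ge k$.
\end{quote}

Indeed, choose $k\ge k_0$ with $p^k\in B(\bar p,\varepsilon')$. By item i), if $x^0$ is close to $p^0$, then $d(x^j,p^j)<\varepsilon$ for $j\le k$ and $x^k\in B(\bar p,\varepsilon')$. By $(*)$, $d(x^j,p^j)<2\varepsilon$ for all $j$.

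Suppose first that $\Omega(\bar p)=\{\bar p\}$. Then $\Omega(x)\subset B(\bar p,\varepsilon)$ for all $x$ near $\bar p$. Otherwise, by convexity, there would be $x_j\to\bar p$ and $y_j\in\Omega(x_j)$ with $d(y_j,\bar p)=\varepsilon$, and a cluster point of $\{y_j\}$ would lie in $\Omega(\bar p)$. This gives $(*)$.

Suppose now that there is $q\in\Omega(\bar p)\setminus\{\bar p\}$. Let $q_t$, $Z_0$ and $Z_1$ be as in Lemma~\ref{lem:robust}, with $p=\bar p$. We first show that, for each $t\in(0,1)$,
\begin{equation}\label{eq:anchor}
q_t\ \text{ minimizes }\ \Phi_k\ \text{ on } M \text{ for all large } k.
\end{equation}
For $z\in Z_1$, since $0<\langle e^k,z\rangle\le\|z\|$, we have
$$
\frac{F_z(q_t)}{\langle e^k,z\rangle}\le\Phi_k(\bar p)-\frac{F_z(\bar p)-F_z(q_t)}{\|z\|}.
$$
The subtracted term is positive and independent of $k$. By \eqref{eq:gap}, the right side is less than $\Phi_k(q_t)$ for large $k$. So the maximum that defines $\Phi_k(q_t)$ is attained at some $z\in Z_0$. Since $q_t$ minimizes this $F_z$, and $\Phi_k\ge F_z/\langle e^k,z\rangle$, we obtain \eqref{eq:anchor}.

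Put $\hat q=q_{1/2}$. Choose $r_1,\eta>0$ such that $F_z(x)\ge F_z(\hat q)+\eta$ for $x\in B(\bar p,r_1)$ and $z\in Z_1$. Let $G$ be a common Lipschitz constant of the $F_z$, $z\in Z$, on $B(\bar p,3r_1)$. Put
$$
\varrho=r_1+d(\bar p,\hat q),\qquad \kappa=1+G\varrho/\eta .
$$
Take $r_0\le r_1$ and $\Lambda$ from Lemma~\ref{lem:length}. Given $\varepsilon\le r_0$, put $\varepsilon'=\varepsilon/(1+2(1+\kappa)\Lambda)$, and fix $t\in(0,1)$ with $q_t\in B(\bar p,\varepsilon')$. By \eqref{eq:anchor}, there is $k_0$ such that both $\hat q$ and $q_t$ minimize $\Phi_k$ for all $k\ge k_0$. Note that $\kappa$ and $\Lambda$ do not depend on $t$.

Let $j\ge k_0$ and $x^j\in B(\bar p,r_1)$, and consider the closed convex set
$$
K_j=\{y\in M:\ \Phi_j(y)\le\Phi_j(x^{j+1}),\ \ F_z(y)\le F_z(x^{j+1})\ \text{ for } z\in Z_0\}.
$$
It contains $\hat q$, $q_t$ and $\Omega(x^{j+1})$, and hence all later iterates. We claim that
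\begin{equation}\label{eq:proj}
d(x^j,x^{j+1})\le\kappa\,d(x^j,K_j).
\end{equation}
Let $y\in K_j$ be nearest to $x^j$, and put $\rho=d(x^j,y)$. Since $q_t\in K_j$, we have $\rho<2r_1$, so $y\in B(\bar p,3r_1)$. Let $y_\tau\in K_j$ be the point with parameter $\tau=G\rho/(G\rho+\eta)$ on the geodesic from $y$ to $\hat q$. For $z\in Z_1$,
$$
F_z(y_\tau)\le(1-\tau)\big(F_z(x^j)+G\rho\big)+\tau\big(F_z(x^j)-\eta\big)=F_z(x^j).
$$
For $z\in Z_0$ we have $F_z(y_\tau)\le F_z(x^{j+1})\le F_z(x^j)$. Thus $y_\tau\in\Omega(x^j)$ and $\Phi_j(y_\tau)\le\Phi_j(x^{j+1})$. The minimality of $x^{j+1}$ in \eqref{eq:method} now gives
$$
d(x^j,x^{j+1})\le d(x^j,y_\tau)\le(1-\tau)\rho+\tau\varrho\le\kappa\rho ,
$$
which is \eqref{eq:proj}.

Finally, let $k\ge k_0$ and $x^k\in B(\bar p,\varepsilon')$, and suppose that $x^k,\dots,x^j\in B(\bar p,\varepsilon)$. Apply Lemma~\ref{lem:length} to the points $x^k,\dots,x^j,q_t$, with the sets $K_k,\dots,K_{j-1},\{q_t\}$. It gives $d(x^j,q_t)\le\Lambda\,d(x^k,q_t)<2\Lambda\varepsilon'$. By \eqref{eq:proj},
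$$
d(x^{j+1},\bar p)\le(1+\kappa)\,d(x^j,q_t)+d(q_t,\bar p)<\varepsilon .
$$
Induction on $j$ proves $(*)$.

\medskip
{\it Item iii).} Let $p^*\in\mathcal E$. If $\Omega(p^*)=\{p^*\}$, the convex function $\max_{z\in Z}(F_z-F_z(p^*))$ vanishes at $p^*$ and is positive elsewhere. It is therefore coercive, and all the sets $\Omega(p)$ are compact. Otherwise $F$ is constant on a segment of positive length issuing from $p^*$. By Lemma~\ref{lem:flat}, $p^*$ then minimizes every $F_z$, so it lies in every $\Omega(p)$. In both cases $D=M$.

To obtain a retraction, consider the convex objectives $\exp(F_z)$, $z\in Z$, together with their sum $H$, ordered by the nonnegative orthant. This problem has the same sets $\Omega(p)$ and the same efficient points as $F$. Run the method on it with $\lambda_k=1$ and with $e^k$ having equal coordinates. Then $\Phi_k$ is a fixed positive multiple of $H$.

By \eqref{eq:gap}, $H$ is constant on $\Omega(\bar p)$ for every limit $\bar p$. Hence so is each $F_z$, and $\bar p\in\mathcal E$. By what we have proved, the limit map of this problem is defined and continuous on $M$. It takes values in $\mathcal E$ and fixes $\mathcal E$.
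\end{proof}

\subsection{Unstable Problems}

Fix $e\in\intr C$, and put $\Sigma=\{z\in C^*:\langle e,z\rangle=1\}$. This is a compact convex set of dimension $m-1$ with support function $f_e$, and its relative interior lies in $\intr C^*$. For $a,b\in\mathbb R^m$ define the planar convex set
$$
S(a,b)=\{(\alpha,\beta)=(\langle a,z\rangle,\langle b,z\rangle):\ z\in\Sigma\}.
$$

\begin{lemma}\label{lem:cone}
If $m\ge3$, there are $a\in C\setminus\{0\}$, $b\in\mathbb R^m$ and $\mu>0$ such that
\begin{equation}\label{eq:inner}
\{(\alpha,\beta):\ \mu\beta^2<\alpha<1/\mu\}\subset S(a,b).
\end{equation}
If $C$ is semialgebraic and not polyhedral, they can be chosen so that, in addition,
\begin{equation}\label{eq:outer}
t|\beta|\le\alpha+\mu t^2,\qquad (\alpha,\beta)\in S(a,b),\quad 0\le t\le1/\mu .
\end{equation}
\end{lemma}

\begin{proof}
In the hyperplane $\langle e,\cdot\rangle=1$, take a largest ball contained in $\Sigma$. Let $r$ be its radius, let $z_1$ be a point where it touches the relative boundary of $\Sigma$, and let $\nu$ be its inner unit normal at $z_1$. Since $m\geq 3$, there is a unit vector $\nu'$ orthogonal to both $\nu$ and $e$. Choose $a,b$ so that $\langle a,z\rangle=\langle\nu,z-z_1\rangle$ and $\langle b,z\rangle=\langle\nu',z-z_1\rangle$ on the hyperplane.

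A supporting hyperplane of $\Sigma$ at $z_1$ also supports the ball. So $\langle a,z\rangle\ge0$ on $\Sigma$, that is, $a\in C$. Moreover, $S(a,b)$ contains the disk with center $(r,0)$ and radius $r$. This gives $a\ne0$ and \eqref{eq:inner} with $\mu=1/r$.

Now let $C$ be semialgebraic and not polyhedral. The function $f_e$ is semialgebraic. Hence it is of class $C^2$ on a dense open set with finitely many connected components \cite[Chapter 7]{vdD1998}. If its Hessian vanished on this set, the convex function $f_e$ would be a maximum of finitely many affine functions. Then $C=\{y:f_e(-y)\le0\}$ would be polyhedral. So there are $y$ and $b_0$ such that $f_e$ is $C^2$ near $y$ and $D^2f_e(y)(b_0,b_0)>0$.

Put $a=f_e(y)e-y$ and $b=b_0-\langle\grad f_e(y),b_0\rangle e$. The function
$$
h(t):=\max_{(\alpha,\beta)\in S(a,b)}(t\beta-\alpha)=f_e(tb-a)=f_e(y+tb_0)-f_e(y)-t\langle\grad f_e(y),b_0\rangle
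$$
is $C^2$ near $0$, with $h(0)=h'(0)=0$ and $h''(0)>0$. The equality $h(0)=0$ gives $a\in C$. The bound $h(t)=O(t^2)$ gives \eqref{eq:outer} for large $\mu$.

For small $t$, a maximizer in the definition of $h(t)$ must be
$$
(\alpha,\beta)=\big(th'(t)-h(t),\ h'(t)\big)=\big(\tfrac12h''(0)t^2+o(t^2),\ h''(0)t+o(t)\big).
$$
So $a\ne0$. Moreover, for each small $\alpha>0$ this continuous arc contains points $(\alpha,\beta_-)$ and $(\alpha,\beta_+)$ with $\beta_-<0<\beta_+$ and $\alpha=O(\beta_\pm^2)$. Convexity of $S(a,b)$ gives \eqref{eq:inner} for large $\mu$.
\end{proof}

\begin{theorem}\label{th:neg}
Let $n\ge2$ and $m\ge2$. Suppose that either
\begin{itemize}
\item[1)] {\bf (R)} fails and $C$ is arbitrary, or
\item[2)] $C$ is semialgebraic and not polyhedral, and $M$ is arbitrary.
\end{itemize}
Then there is a $C^\infty$ and $C$-convex function $F$, with all sets $\Omega(p)$ compact, for which $P$ is discontinuous for every choice of $\{\lambda_k\}$ and $\{e^k\}$. If $m\ge3$, then in addition $T_0$ is discontinuous and $\mathcal E$ is not closed.
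\end{theorem}

\begin{proof}
If $m\ge3$, take $a,b,\mu$ from Lemma~\ref{lem:cone}, satisfying \eqref{eq:outer} in case 2). If $m=2$, then $C$ is polyhedral and we are in case 1). We then take $a=0$, and $b$ such that $\langle b,\cdot\rangle$ takes both signs on the segment $\Sigma$.

\medskip
{\it Local construction.} Let $\gamma$ be a unit speed geodesic, $o=\gamma(0)$, and $E_1,\dots,E_{n-1}$ a parallel orthonormal frame orthogonal to $\gamma$. In case 1), choose them so that $R(E_1,\gamma')\gamma'=0$ near $o$. We use the Fermi coordinates
$$
(s,x)\mapsto\exp_{\gamma(s)}\Big(\sum_ix_iE_i(s)\Big).
$$
Write tangent vectors as $X=(X_0,X')\in\mathbb R\times\mathbb R^{n-1}$, and put $Q(X)=|x|^2X_0^2+|X'|^2$. All estimates below are made in a sufficiently small neighborhood of $o$. In particular $|x|\le1$, so $Q(X)\ge|x|^2|X|^2$.

The Christoffel symbols vanish on $\gamma$. Hence there is $B>0$ such that, for every smooth function $g$,
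\begin{equation}\label{eq:hess}
|\Hess g(X,X)-D^2g(X,X)|\le B\,|x|\,|Dg|\,|X|^2 .
\end{equation}
Thus $u=s^2+|x|^2$ satisfies $\Hess u(X,X)\ge|X|^2$, and $|\Hess x_1(X,X)|\le B|x||X|^2$.

In case 1) there is a better bound. Identify $x$ with $\sum_i x_iE_i$. The metric coefficients satisfy $g_{00}=1-\langle R(x,\gamma')\gamma',x\rangle+O(|x|^3)$, $g_{0i}=O(|x|^2)$ and $g_{ij}=\delta_{ij}+O(|x|^2)$. Therefore
$$
\Gamma^1_{00}=\langle R(E_1,\gamma')\gamma',x\rangle+O(|x|^2)=O(|x|^2).
$$
Since all the other symbols are $O(|x|)$, we obtain
\begin{equation}\label{eq:x1}
|\Hess x_1(X,X)|\le B'Q(X)\qquad\text{in case 1),}
\end{equation}
for some constant $B'$.

Let $\phi(s)=1-s+(19+3B)s^2$ and $w=|x|^2\phi(s)$. Near $o$ we have $3/4\le\phi\le2$, $-3/2\le\phi'\le-1/2$, $|Dw|\le6|x|$ and $6B|x|^2\le1/4$. By \eqref{eq:hess},
$$
\Hess w(X,X)\ge\tfrac32|X'|^2-6|x||X_0||X'|+(38+6B)|x|^2X_0^2-6B|x|^2|X|^2\ge Q(X),
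$$
where we used $6|x||X_0||X'|\le\frac14|X'|^2+36|x|^2X_0^2$.

Define $\hat F=u\,a+x_1b+A\,w\,e$, with $A>0$. For $z\in\Sigma$ we have
$$
\hat F_z=\alpha u+\beta x_1+Aw,\qquad(\alpha,\beta)=(\langle a,z\rangle,\langle b,z\rangle),\quad\alpha\ge0 .
$$
In case 1), \eqref{eq:x1} gives $\Hess\hat F_z\ge0$ as soon as $A\ge B'\max_{z\in\Sigma}|\langle b,z\rangle|$. In case 2), \eqref{eq:outer} with $t=B|x|$ gives
$$
\Hess\hat F_z(X,X)\ge\big(\alpha-B|x||\beta|+A|x|^2\big)|X|^2\ge(A-\mu B^2)|x|^2|X|^2 ,
$$
which is nonnegative for $A\ge\mu B^2$. Fix $A$ accordingly, and fix $r>0$ such that these estimates hold on $B(o,3r)$.

\medskip
{\it Extension to $M$.} Let $\chi$ be a smooth function with compact support in $B(o,3r)$ that equals $1$ on $B(o,2r)$. Let $\vartheta$ be a smooth convex function that vanishes on $(-\infty,r^2]$ and has $\vartheta'>0$ on $(r^2,\infty)$. Put
$$
F=\chi\hat F+A'\vartheta\big(d^2(\cdot,o)\big)\,e,\qquad A'>0 .
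$$
The function $\vartheta(d^2(\cdot,o))$ is convex and coercive, and its Hessian is uniformly positive definite on the annulus $2r\le d(\cdot,o)\le3r$. On this annulus the Hessians of $\chi\hat F_z$ are bounded, uniformly in $z\in\Sigma$. So, for large $A'$, every $F_z$ with $z\in\Sigma$ is convex and coercive. Thus $F$ is smooth and $C$-convex, all the sets $\Omega(p)$ are compact, and $F=\hat F$ on $U=B(o,r)$.

We shall use that a minimizer of $F_z$ is efficient whenever $z\in\intr C^*$.

\medskip
{\it The case $m\ge3$.} Fix $0<s_0<\min\{r,1/(100\mu A)\}$, and let $p_t$ have coordinates $s=s_0$ and $x=(t,0,\dots,0)$. For small $t>0$, the function $\alpha u+\beta x_1+Aw$ has a critical point at $p_t$ when
$$
\alpha=\alpha_t:=-\frac{A\phi'(s_0)t^2}{2s_0},\qquad\beta=\beta_t:=-2t\big(\alpha_t+A\phi(s_0)\big).
$$
We have $At^2/(4s_0)\le\alpha_t\to0$, and $|\beta_t|\le5At$ for small $t$. Hence $\mu\beta_t^2<\alpha_t<1/\mu$, and by \eqref{eq:inner} the point $(\alpha_t,\beta_t)$ is interior to $S(a,b)$.

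Linear maps send relative interiors of convex sets onto the relative interiors of their images \cite[Theorem 6.6]{Rock1970}. So $(\alpha_t,\beta_t)$ comes from some $z\in\Sigma\cap\intr C^*$. The point $p_t$ is critical for the convex function $F_z$, and is therefore efficient. Consequently
\begin{equation}\label{eq:fixed}
T_0(p_t)=P(p_t)=p_t\longrightarrow\gamma(s_0)\qquad\text{as } t\downarrow0 .
\end{equation}

On the other hand, $(0,0)\in S(a,b)$ by \eqref{eq:inner} and compactness. For the corresponding $z$ we have $F_z=A|x|^2\phi(s)$ on $U$. So $\Omega(\gamma(s))\cap U\subset\{x=0\}$ for $|s|<r$. Since $F(\gamma(s))=s^2a$ with $a\in C\setminus\{0\}$, and $\Omega(\gamma(s))$ is convex, we get
$$
\Omega(\gamma(s))=\gamma\big([-|s|,|s|]\big),\qquad |s|<r .
$$
In particular $\gamma(s_0)\notin\mathcal E$. Moreover $\Phi_0(\gamma(s))=s^2f_{e^0}(a)$, and hence
$$
T_0(\gamma(s_0))=\gamma(s_1),\qquad s_1=\frac{\lambda_0s_0}{\lambda_0+2f_{e^0}(a)}\in(0,s_0).
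$$
The limit $P(\gamma(s_0))$ lies in $\Omega(\gamma(s_1))$, which does not contain $\gamma(s_0)$. Comparing with \eqref{eq:fixed}, we see that $\mathcal E$ is not closed and that both $T_0$ and $P$ are discontinuous at $\gamma(s_0)$.

\medskip
{\it The case $m=2$.} Here $F=x_1b+A|x|^2\phi(s)e$ on $U$. Some $z$ in the relative interior of $\Sigma$ has $\langle b,z\rangle=0$, and $o$ minimizes the corresponding $F_z$. So $o$ is efficient and $P(o)=o$.

Let $p_t$ have coordinates $s=0$ and $x=(t,0,\dots,0)$, and take $z\in\Sigma$ with $\beta=\langle b,z\rangle<0$. For small $t>0$,
$$
F_z(P(p_t))\le F_z(p_t)=\beta t+At^2<0 .
$$
So $P(p_t)$ is not a point of $U$ with $x=0$. At a point of $U$ with $x\ne0$ we have $\partial_sF=A|x|^2\phi'(s)e\in-\intr C$, so such a point is not weakly efficient. By Proposition~\ref{pr:conv}, $P(p_t)\notin U$. Since $p_t\to o$, the map $P$ is discontinuous at $o$.
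\end{proof}

\subsection{The Classification}

\begin{theorem}\label{th:main}
Let $n\ge2$ and $m\ge2$, and let $C$ be semialgebraic. Fix any bounded sequence $\lambda_k>0$ and any unit vectors $e^k\in\intr C$. The following statements are equivalent:
\begin{itemize}
\item[a)] $C$ is polyhedral and $M$ satisfies {\bf (R)};
\item[b)] for every $C$-convex $F$, the method is stable at every starting point that satisfies {\bf (A)};
\item[c)] for every $C^\infty$ and $C$-convex $F$ with all sets $\Omega(p)$ compact, the limit of the method is a continuous function of the starting point.
\end{itemize}
If $m\ge3$, they are also equivalent to each of the following:
\begin{itemize}
\item[d)] for every $C$-convex $F$, the proximal map $T_0$ is continuous;
\item[e)] for every $C$-convex $F$, the set of efficient points is closed.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:pos}, a) implies b), d) and e). Clearly b) implies c). If a) fails, Theorem~\ref{th:neg} shows that c) fails, and also that d) and e) fail when $m\ge3$.
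\end{proof}

\section{Final Remarks}\label{sec4}

For the usual multiobjective order, Theorem~\ref{th:main} says that stability is a property of the manifold alone. It holds on hyperbolic space, and it fails on the Euclidean plane already for two smooth objectives. For the Lorentz cones in dimension at least three, and for the cones of positive semidefinite matrices of order at least two, no Hadamard manifold of dimension at least two makes the method stable for all convex problems.

Semialgebraicity was used only in Lemma~\ref{lem:cone}, to find a point near which $f_e$ is of class $C^2$ with nonzero Hessian. Theorem~\ref{th:main} therefore holds for every cone that is polyhedral or has such a point. Case 1) of Theorem~\ref{th:neg} covers all cones. Thus, for $n,m\ge2$, the only pairs $(M,C)$ that we leave undecided are those in which $M$ satisfies {\bf (R)} and $C$ is a nonpolyhedral cone without such a point. The cone over a polygon with infinitely many vertices is an example.

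\end{document}
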